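# Spectral Algorithms through Diffusion: Uniform Sampling, Saturation and Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Shi proved that heat kernel spectral algorithms on a closed $m$-dimensional manifold learn a target of smoothness $\beta\le1$ from uniform inputs at the rate $((\log n)^{m/2}/n)^{1-\gamma/\beta}$ in the squared $\gamma$-power norm. We determine how far this extends in the smoothness and the input density. For $\beta\le2$ it holds for every density bounded above and below. For $\beta>2$ and $0<\gamma\le1$ it holds if and only if the density is constant. Any other density, however smooth, costs a factor $\exp(c\sqrt{\log n})$ for infinitely many $n$, even if an oracle chooses the filter. The size of the loss depends on the geometry. On spheres and flat tori this factor is sharp for a dense set of densities. In negative curvature, every nonconstant density costs a power of $n$. For hyperbolic and for generic metrics, every nonconstant density makes all spectral algorithms saturate at the exponent of kernel ridge regression. The proofs rest on rigidity results for pointwise multipliers between diffusion spaces.

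## 1 Introduction

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from a distribution on $\mathcal M\times\mathbb R$, where $\mathcal M$ is a closed $m$-dimensional Riemannian manifold. The task is to estimate the regression function $f^*(x)=\mathbb E[y\mid x]$.

Spectral algorithms do this by applying a filter to the eigenvalues of a kernel matrix [3, 5, 8, 20]. Xia and Shi [19] studied them for the heat kernel $H_t$ at a fixed time. For uniform inputs and $f^*$ in the power space of order $\beta\le1$, they proved
$$\|f_{D,\lambda}-f^*\|_\gamma^2\lesssim\Big(\frac{(\log n)^{m/2}}{n}\Big)^{1-\gamma/\beta},\tag{1.1}$$
and they remarked that $\beta>1$ can be treated similarly. Both the target class and the norm in (1.1) are defined by the geometry alone, so the statement makes sense for any input density. We ask for which densities and which $\beta$ it is true.

Earlier work suggests no obstruction. Kernel ridge regression saturates at $\beta=2$ [14], and analytic filters saturate according to their qualification [13], but gradient flow and spectral cut-off have infinite qualification. Under covariate shift with bounded density ratio, unweighted kernel ridge regression remains optimal [16], and so do unweighted spectral algorithms up to their qualification [7]. However, the source condition for the unweighted algorithms in [7] is defined by the input distribution, so the target class moves with the density.

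Our first contribution is a complete answer for $0<\gamma\le1$. The bound (1.1) is attainable exactly when $\beta\le2$ or the inputs are uniform. In all other cases there is a fixed target on which every filter has error at least
$$n^{-(1-\gamma/\beta)}e^{c\sqrt{\log n}}$$
for infinitely many $n$. No amount of regularity of the density prevents this.

Our second contribution relates the size of the loss to the geometry. The factor above is sharp on spheres and flat tori. On every negatively curved manifold the exponent of $n$ drops, by an amount that is bounded below over all nonconstant densities. For hyperbolic and generic metrics it drops all the way to $1-\gamma/2$.

Our third contribution is the tool behind these results. On any smooth closed manifold, a function that multiplies one diffusion space into another extends holomorphically along every geodesic, to a strip whose width we bound from below (Proposition 2). Hall [11] gave positive multiplication results for the range of the heat operator on compact symmetric spaces. Products of eigenfunctions have been studied on hyperbolic manifolds by Sarnak [18] and Bernstein and Reznikov [4], and on analytic manifolds by Charron and Pagano [6]. Greilhuber and Speciel [10] use such products to detect analyticity of the metric. Our hyperbolic argument adapts the analytic continuation method of [4]. Proposition 2 needs neither symmetry nor an analytic metric.

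Section 2 fixes the setting and Section 3 states the results. Upper bounds are proved in Section 4 and lower bounds in Section 5.

## 2 Preliminaries

Throughout, $\mathcal M$ is smooth, closed and connected, $m\ge2$, and $\nu_0$ is the uniform probability measure. Let $\Delta=-\operatorname{div}\nabla$. Let $\{f_k\}$ be a real orthonormal basis of $L^2(\nu_0)$ with $\Delta f_k=\lambda_kf_k$ and $0=\lambda_1<\lambda_2\le\cdots$. Fix $t>0$ and put
$$H_t(x,z)=\sum_ke^{-t\lambda_k}f_k(x)f_k(z),\qquad \|f\|_\alpha^2=\sum_ke^{\alpha t\lambda_k}\langle f,f_k\rangle_{\nu_0}^2 .$$
These agree with the definitions in [19] up to powers of the volume. The power space $\mathcal H^\alpha=\{f:\|f\|_\alpha<\infty\}$ is the diffusion space at time $\alpha t$. Thus $\mathcal H^0=L^2(\nu_0)$, and $\mathcal H^1$ is the reproducing kernel Hilbert space of $H_t$. For $\alpha>0$, $\mathcal H^\alpha$ embeds in $C^\infty(\mathcal M)$.

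We write $\mathcal H^\infty=\bigcap_\alpha\mathcal H^\alpha$, and $\|\cdot\|_\infty$ denotes the supremum norm. We use the standard bound $H_s(x,x)\lesssim s^{-m/2}$ for bounded $s>0$.

The inputs have distribution $d\nu=\rho\,d\nu_0$. **We always assume that $\rho$ and $1/\rho$ are bounded.** The integral operator $L_\nu f=e^{-t\Delta}(\rho f)$ is positive, compact and injective on $L^2(\nu)$. Let $(\mu_k,e_k)$ be an orthonormal eigensystem with $\mu_k$ nonincreasing, and set
$$|f|_\alpha^2=\sum_k\mu_k^{-\alpha}\langle f,e_k\rangle_\nu^2 .$$
The restriction $T_\nu$ of $L_\nu$ to $\mathcal H^1$ has quadratic form $\int f^2d\nu$. The min-max principle therefore gives $\mu_k\asymp e^{-t\lambda_k}$.

Since $L_\nu^{-1}f=\rho^{-1}e^{t\Delta}f$, the norms $|\cdot|_\alpha$ and $\|\cdot\|_\alpha$ are equivalent at $\alpha=0$ and at $\alpha=2$. Interpolation of Hilbert scales yields
$$|f|_\alpha\asymp\|f\|_\alpha,\qquad |f|_{2+\alpha}\asymp\|\rho^{-1}e^{t\Delta}f\|_\alpha\qquad(0\le\alpha\le2),\tag{2.1}$$
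with constants depending only on $\rho$. Beyond order two, the comparison is thus governed by the multiplier norms
$$M_h(a,b)=\sup\{\|hu\|_b:\|u\|_a\le1\}\in[0,\infty],$$
with $h=1/\rho$. If $b>0$ and $M_h(a,b)<\infty$, then $h=h\cdot1$ is smooth.

Give $\mathbb R^n$ the inner product $n^{-1}\sum_i u_iv_i$, and let $Sf=(f(x_i))_{i\le n}$. Let $S^*$ be the adjoint of $S:\mathcal H^1\to\mathbb R^n$, and put $T_D=S^*S$. A *filter* is a function $g:[0,\infty)\to[0,\infty)$ with $sg(s)\le1$. It defines the estimator
$$f_{D,g}=g(T_D)S^*y .$$
A family of filters $\{g_\lambda\}$ has *qualification at least* $\xi$ if $g_\lambda\le1/\lambda$ and $(1-sg_\lambda(s))s^\xi\le C_\xi\lambda^\xi$. We then write $f_{D,\lambda}$ for the estimator, and we have
$$0\le1-sg_\lambda(s)\le C\Big(\frac\lambda{s+\lambda}\Big)^{b/2}\qquad(0\le b\le2\xi).\tag{2.2}$$
Kernel ridge regression has $\xi=1$. Gradient flow and spectral cut-off admit every $\xi$.

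## 3 Main Results

**Assumption 1.** The noise satisfies $\mathbb E[(y-f^*(x))^2\mid x]\le\sigma^2$ for some $\sigma>0$.

**Assumption 2.** The target satisfies $\|f^*\|_\beta\le R$.

The first assumption is weaker than the moment condition of [19]. The second is their source condition.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0\le\gamma\le1$ and $\gamma<\beta\le2\xi$, and take $\lambda=((\log n)^{m/2}/n)^{1/\beta}$. There is $C$ such that, for every $\tau\ge1$ and all large $n$, the following holds with probability at least $1-1/\tau$.*

*(a) If $\beta\le2$ or $\rho\equiv1$, then*
$$\|f_{D,\lambda}-f^*\|_\gamma^2\le C\tau\Big(\frac{(\log n)^{m/2}}n\Big)^{1-\gamma/\beta}.$$

*(b) If $\mathcal M$ is a round sphere or a flat torus and $1/\rho$ is a finite linear combination of eigenfunctions of $\Delta$, then*
$$\|f_{D,\lambda}-f^*\|_\gamma^2\le\tau\,n^{-(1-\gamma/\beta)}e^{C\sqrt{\log n}}.$$

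For the lower bounds, fix $0<\gamma\le1$ and let the noise be $\mathcal N(0,\sigma^2)$, independent of the inputs. We call a sequence $(r_n)$ a *lower rate for $f^*$* if
$$\mathbb P\Big(\inf_g\|f_{D,g}-f^*\|_\gamma^2\ge r_n\Big)\ge\frac13\quad\text{for infinitely many }n.$$
The infimum runs over all filters and is taken inside the probability. So the filter may depend on the data, on $\rho$, and on $f^*$ itself. The target does not depend on $n$. In each theorem below it can be rescaled to satisfy Assumption 2 with any $R>0$.

**Theorem 2.** *Let $\rho$ be nonconstant and $\beta>2$. There are $f^*\in\mathcal H^\beta$ and $c>0$ such that $n^{-(1-\gamma/\beta)}e^{c\sqrt{\log n}}$ is a lower rate for $f^*$.*

Hence, on every closed manifold, the validity of (1.1) for a single $\beta>2$ characterizes uniform sampling. By Theorem 1(b), Theorem 2 cannot be improved in general, apart from the value of $c$. Negative curvature forces a larger loss.

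**Theorem 3.** *Suppose that $\mathcal M$ has negative sectional curvature. There is $\vartheta\in(0,1)$, depending only on $\mathcal M$, with the following property. For every nonconstant $\rho$ and every $\beta>2$, some $f^*\in\mathcal H^\beta$ has the lower rate $n^{-(1-\gamma/\beta')}$, where*
$$\beta'=2+\vartheta(\beta-2)<\beta .$$

**Theorem 4.** *Suppose that either*

*(a) $\mathcal M$ has constant negative curvature, or*

*(b) the metric lies in the dense $G_\delta$ set of smooth metrics constructed in Lemma 9.*

*Then for every nonconstant $\rho$ there is $f^*\in\mathcal H^\infty$ for which $n^{-(1-\gamma/2)-\epsilon}$ is a lower rate for every $\epsilon>0$. In case (a), $f^*$ can be taken to be a single eigenfunction of $\Delta$.*

The exponent in Theorem 4 is exact, since kernel ridge regression attains it by Theorem 1(a) with $\beta=2$. We do not know whether Theorem 4 holds for every negatively curved metric.

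These are lower bounds for the algorithms built on $H_t$. Replacing $t$ by $\beta t/2$ restores (1.1), by Theorem 1(a), but this requires an upper bound on the smoothness. For a target in the diffusion space at time $s$, Xia and Shi ask for a kernel time $t>s$. For any nonconstant density, Theorems 1 and 2 show that the exact requirement is $t\ge s/2$.

## 4 Upper Bounds Analysis

This section uses the standard integral operator technique, as in [5, 8, 19]. Let $\gamma\le b\le\beta$ and suppose $|f^*|_b<\infty$. Write
$$f^*=u+v,\qquad u=\mathbf 1_{(\lambda,\infty)}(L_\nu)f^*\in\mathcal H^1 .$$
The approximation error is $v$ and the estimation error is $f_{D,\lambda}-u$. All constants below are uniform in $b$.

### 4.1 Bounding approximation error

The definition of $v$ and (2.1) give
$$|v|_0^2\le\lambda^b|f^*|_b^2,\qquad\|v\|_\gamma^2\lesssim\lambda^{b-\gamma}|f^*|_b^2.\tag{4.1}$$
On spheres and tori, the next lemma controls $|f^*|_b$ for $b$ close to $\beta$.

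**Lemma 1.** *In the setting of Theorem 1(b), let $J$ be the integer with $0<\beta-2J\le2$. For all small $\delta>0$ we have $|f|_{\beta-J\delta}\le e^{C/\delta}\|f\|_\beta$.*

*Proof.* Put $h=1/\rho$. This is a polynomial on the sphere and a trigonometric polynomial on the torus. Hence there is $K$ such that $\langle hf_k,f_l\rangle_{\nu_0}=0$ whenever $|\sqrt{\lambda_k}-\sqrt{\lambda_l}|>K$.

Let $\delta\le a\le\beta$, $w\in\mathcal H^a$ and $w_i=\mathbf 1_{[i,i+1)}(\sqrt\Delta)w$. Then
$$\|hw_i\|_{a-\delta}^2\le\|h\|_\infty^2e^{t(a-\delta)(i+1+K)^2-tai^2}\|w_i\|_a^2\le\|h\|_\infty^2e^{ta^2(K+1)^2/\delta}\|w_i\|_a^2 .$$
The spectral supports of the $hw_i$ have bounded overlap, so $M_h(a,a-\delta)\le e^{C/\delta}$. Therefore $\|L_\nu^{-1}f\|_{a-\delta}\le e^{C/\delta}\|f\|_{a+2}$. Apply this $J$ times, and use $|f|_{\beta-J\delta}\asymp\|L_\nu^{-J}f\|_{\beta-2J-J\delta}$, which follows from (2.1). ∎

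### 4.2 Bounding estimation error

The next lemma will also be used for the lower bounds. Put $\delta_n=(\log n)^m/\sqrt n$.

**Lemma 2.** *Fix $q>0$. For $\eta\ge n^{-q}$ write $A=T_\nu+\eta$, $B=T_D+\eta$ and $\Xi=B^{-1/2}(B-A)A^{-1/2}$. Then*
$$\sup_x\|A^{-1/2}H_t(x,\cdot)\|_1^2\lesssim(\log n)^{m/2}.\tag{4.2}$$
*Moreover, there are events $\Omega_n$, depending only on the inputs and with $\mathbb P(\Omega_n)\to1$, on which $A/2\le B\le2A$ and $\|\Xi\|\le2\delta_n$ for all such $\eta$.*

*Proof.* Since $T_\nu\gtrsim T_{\nu_0}$, the quantity in (4.2) at $x$ is at most a constant times
$$\sum_k\frac{e^{-t\lambda_k}}{e^{-t\lambda_k}+\eta}f_k(x)^2\le\eta^{-\alpha}H_{\alpha t}(x,x)\qquad(0<\alpha\le1).$$
Taking $\alpha=1/\log n$ proves (4.2).

The operator $A^{-1/2}(B-A)A^{-1/2}$ is a centered average of $n$ independent rank-one operators. By (4.2), its expected squared Hilbert–Schmidt norm is $O((\log n)^m/n)$. Let $\Omega_n$ be the event that its operator norm is at most $\delta_n$ for $\eta=n^{-q}$. Markov's inequality gives $\mathbb P(\Omega_n)\to1$. This norm is nonincreasing in $\eta$, and the claims follow once $\delta_n\le1/2$. ∎

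**Lemma 3.** *With $\lambda$ as in Theorem 1 and $n$ large, with probability at least $1-1/\tau$,*
$$\|f_{D,\lambda}-u\|_\gamma^2\lesssim\tau\lambda^{-\gamma}\Big(\lambda^b|f^*|_b^2+\frac{(\log n)^{m/2}}n\Big).$$

*Proof.* Use Lemma 2 with $\eta=\lambda$ and work on $\Omega_n$. For $w\in\mathcal H^1$,
$$\|w\|_\gamma\asymp\|T_\nu^{(1-\gamma)/2}w\|_1\lesssim\lambda^{-\gamma/2}\|B^{1/2}w\|_1 .$$
With the noise vector $\zeta=y-Sf^*$, we have
$$f_{D,\lambda}-u=g_\lambda(T_D)S^*(\zeta+Sv)-\big(I-T_Dg_\lambda(T_D)\big)u .$$
The bound $(s+\lambda)g_\lambda(s)\le2$ and (2.2) give, with $p=(b-1)/2$,
$$\|B^{1/2}(f_{D,\lambda}-u)\|_1\lesssim\|A^{-1/2}S^*\zeta\|_1+\|Sv\|+\lambda^{b/2}\|B^{-p}u\|_1 .\tag{4.3}$$
By (4.2) and (4.1), the first two terms have second moments $O((\log n)^{m/2}/n)$ and at most $\lambda^b|f^*|_b^2$. We bound them by Markov's inequality.

For the last term, the definition of $u$ gives $\|A^{-p}u\|_1\le2|f^*|_b$. If $|p|\le1/2$, the Löwner–Heinz inequality gives $\|B^{-p}w\|_1\le2\|A^{-p}w\|_1$ for all $w$, which suffices.

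If $p>1/2$, the identity $B^{-1}=A^{-1}-B^{-1/2}\Xi A^{-1/2}$ gives
$$\|B^{-p}w\|_1\le\|B^{-(p-1)}A^{-1}w\|_1+2\delta_n\lambda^{1/2-p}\|A^{-1/2}w\|_1 .$$
Iterating until the exponent lies in $(-1/2,1/2]$, we obtain
$$\lambda^{b/2}\|B^{-p}u\|_1\lesssim\lambda^{b/2}|f^*|_b+\lambda\delta_n|f^*|_2 .$$
In this case $\beta>2$, so $|f^*|_2\lesssim R$. Since $\lambda\delta_n=o(n^{-1/2})$, the lemma follows. ∎

### 4.3 Proof of Theorem 1

Combine (4.1) with Lemma 3. In case (a), take $b=\beta$. Then $|f^*|_\beta\lesssim R$, by (2.1) if $\beta\le2$, and because the two scales coincide if $\rho\equiv1$.

In case (b), take $b=\beta-J\delta$ with $\delta=(\log n)^{-1/2}$. Both $\lambda^{b-\beta}$ and, by Lemma 1, $|f^*|_b^2$ are at most $e^{C\sqrt{\log n}}$. ∎

## 5 Lower Bound Analysis

We first reduce lower rates to statements about multipliers, and then study multipliers through their commutators with $\Delta$.

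### 5.1 Reduction to multipliers

**Proposition 1.** *Let $f^*\in\mathcal H^1$, $b\ge2$ and $c>0$. Suppose that*
$$\langle f^*,e_k\rangle_\nu^2\ge\mu_k^be^{c\sqrt{\lambda_k}}\quad\text{for infinitely many }k.\tag{5.1}$$
*Then $n^{-(1-\gamma/b)}e^{c'\sqrt{\log n}}$ is a lower rate for $f^*$, for some $c'>0$.*

*In particular, if $f^*\in\mathcal H^1$, $b\ge2$ and $|f^*|_b=\infty$, then $n^{-(1-\gamma/b')}$ is a lower rate for every $b'>b$.*

*Proof.* The second claim follows from the first. Indeed $\sum_k\mu_k^{b'-b}e^{\sqrt{\lambda_k}}<\infty$, so (5.1) must hold with $b'$ and $c=1$.

Take a large $k$ satisfying (5.1). Put $\mu=\mu_k$ and $n=\lceil\mu^{-b}e^{-c\sqrt{\lambda_k}}\rceil$. Then
$$\log n\sim bt\lambda_k,\qquad \mu=n^{-1/b+o(1)},\qquad \langle f^*,e_k\rangle_\nu^2\ge1/n .$$
It suffices to show that, with probability at least $1/3$, every filter has squared error $\gtrsim\mu^{-\gamma}/n$.

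Use Lemma 2 with $q=2$ and $\eta=\mu^2$, and condition on inputs in $\Omega_n$. Let $\Pi$ and $\Pi'$ be the spectral projections of $T_D$ and $SS^*$ for the interval $[\mu/2,2\mu]$. Then $S\Pi=\Pi'S$.

*Step 1: the window contains signal.* The function $e=\sqrt\mu\,e_k$ has $\|e\|_1=1$, and $(T_D-\mu)e=\sqrt{\mu+\eta}\,B^{1/2}\Xi e$. For $s\ge0$ outside $[\mu/2,2\mu]$ we have $\sqrt{(\mu+\eta)(s+\eta)}\le4|s-\mu|$. Hence $\|(I-\Pi)e\|_1\le8\delta_n$, and
$$n^{-1/2}\le|\langle f^*,e_k\rangle_\nu|=\sqrt\mu\,|\langle f^*,e\rangle_{\mathcal H^1}|\le\sqrt\mu\,\|\Pi f^*\|_1+8\sqrt\mu\,\delta_n\|f^*\|_1 .$$
The last term is $o(n^{-1/2})$. So for large $k$,
$$\|\Pi'Sf^*\|^2\ge\frac\mu2\|\Pi f^*\|_1^2\ge\frac1{8n}.\tag{5.2}$$

*Step 2: errors in the window are amplified.* We claim that
$$\|\Pi'Sw\|^2\lesssim\mu^\gamma\|w\|_\gamma^2\qquad(w\in\mathcal H^1).\tag{5.3}$$
Split the expansion of $w$ in $\{f_l\}$ as $w_1+w_2+w_3$, according to whether $e^{-t\lambda_l}$ lies in $(\mu,1]$, $(\eta,\mu]$ or $(0,\eta]$. The claim follows from
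$$\begin{aligned}
\|\Pi'Sw_1\|^2&\le2\mu\|w_1\|_1^2\le2\mu^\gamma\|w\|_\gamma^2,\\
\|Sw_2\|^2&\le2\big(|w_2|_0^2+\eta\|w_2\|_1^2\big)\lesssim\|w_2\|_0^2\le\mu^\gamma\|w\|_\gamma^2,\\
\|Sw_3\|^2&\le\|w_3\|_\infty^2\lesssim\|w_3\|_{\gamma/2}^2\le\eta^{\gamma/2}\|w\|_\gamma^2 .
\end{aligned}$$

*Step 3: no filter removes the error.* Choose an orthonormal eigenbasis of $SS^*$ in the range of $\Pi'$. Let $a_i$ and $z_i$ be the coordinates of $Sf^*$ and of the noise, so that $z_i\sim\mathcal N(0,\sigma^2/n)$. For any filter, the corresponding coordinates of $S(f_{D,g}-f^*)$ are $q_iz_i-(1-q_i)a_i$ with $q_i\in[0,1]$.

The event $\mathcal E_i=\{a_iz_i\le0,\ |z_i|\ge\sigma/(10\sqrt n)\}$ has probability at least $0.46$. On it, whatever $q_i$ is, the square of the $i$-th coordinate is at least $W_i=\min\{a_i^2,\sigma^2/(100n)\}$. By (5.2), $W=\sum_iW_i\gtrsim1/n$.

The variable $\sum_iW_i\mathbf 1_{\mathcal E_i}$ is at most $W$ and has mean at least $0.46W$. It is therefore at least $W/10$ with probability at least $0.4$. Now apply (5.3) and $\mathbb P(\Omega_n)\to1$. ∎

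Define $Q(\beta,b)=\sup\{|f|_b:\|f\|_\beta\le1\}$. If $Q(\beta,b)=\infty$, the closed graph theorem gives $f^*\in\mathcal H^\beta$ with $|f^*|_b=\infty$.

Let $2<b<\beta$ and $\theta=\min\{1,2/(\beta-2)\}$. Interpolation with $|f|_2\asymp\|f\|_2$ gives $|f|_{2+\theta(b-2)}\lesssim Q(\beta,b)^\theta\|f\|_{2+\theta(\beta-2)}$. By (2.1), this says that
$$M_{1/\rho}\big(\theta(\beta-2),\theta(b-2)\big)\le C_\rho\,Q(\beta,b)^\theta.\tag{5.4}$$

### 5.2 Bounding commutators

For a real smooth function $h$, let $\mathcal D_0$ be multiplication by $h$, and let $\mathcal D_{j+1}=[\Delta,\mathcal D_j]$. Let $P_\Lambda=\mathbf 1_{[0,\Lambda]}(\Delta)$. Operator norms in this subsection are taken on complex $L^2(\nu_0)$.

**Lemma 4.** *Let $0<b<a$, $\|h\|_\infty\le1$, and $M_h(a,b)\le M$ with $1\le M<\infty$. Put $\epsilon=a/b-1$ and $s=bt/2$. For all $j\ge1$ and $\Lambda\ge0$,*
$$\|\mathcal D_jP_\Lambda\|\le e^j\Big(\epsilon\Lambda+\frac{j+\log M}s\Big)^j .$$

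*Proof.* Put $s'=at/2$, so that $\|e^{s\Delta}he^{-s'\Delta}\|\le M$. Fix $\Lambda'$, and consider the entire matrix function
$$\Phi(z)=P_{\Lambda'}e^{z\Delta}he^{-z\Delta}P_\Lambda .$$
Its norm depends only on $\operatorname{Re}z$. We have $\|\Phi(0)\|\le1$ and $\|\Phi(s)\|\le Me^{(s'-s)\Lambda}$. Taking adjoints,
$$\|\Phi(-s')\|\le\|P_\Lambda e^{s'\Delta}he^{-s'\Delta}\|\le Me^{(s'-s)\Lambda}.$$
The three lines theorem gives $\|\Phi(z)\|\le e^{\Theta|\operatorname{Re}z|}$ for $|\operatorname{Re}z|\le s$, where $\Theta=\epsilon\Lambda+s^{-1}\log M$.

Apply Cauchy's estimate on the circle of radius $r=j/(\Theta+j/s)\le s$. It gives
$$\|P_{\Lambda'}\mathcal D_jP_\Lambda\|=\|\Phi^{(j)}(0)\|\le j!\,r^{-j}e^{\Theta r}\le e^j(\Theta+j/s)^j .$$
Let $\Lambda'\to\infty$. ∎

The first commutator already gives a bound that holds on every manifold.

**Lemma 5.** *Let $h$ be real, bounded and nonconstant, and let $a>0$. There is $c_0>0$ such that $M_h(a,b)\ge e^{c_0/(a-b)}$ for all $b<a$ close to $a$.*

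*Proof.* We may assume that $h$ is smooth, since otherwise $M_h(a,b)=\infty$. We may also assume $\|h\|_\infty=1$.

For $u=e^{i\omega h}$ we have $\mathcal D_1u=(\Delta h-2i\omega|\nabla h|^2)u$. So for large $\omega$, $\|\mathcal D_1u\|_0\ge c\omega$ and $\|\Delta u\|_0\le C\omega^2$. As $\mathcal D_1$ has order one,
$$\|\mathcal D_1(I-P_\Lambda)u\|_0\le C\omega^2/\sqrt\Lambda\qquad(\Lambda\ge1).$$
Take $\omega$ to be a small multiple of $\sqrt\Lambda$. This shows that $\|\mathcal D_1P_\Lambda\|\ge c_1\sqrt\Lambda$ for large $\Lambda$, with $c_1=c_1(h)>0$.

If $M=\max\{1,M_h(a,b)\}$ is finite, apply Lemma 4 with $j=1$ and $\sqrt\Lambda=c_1/(2e\epsilon)$. For small $\epsilon$ we get $1+\log M\ge sc_1^2/(4e^2\epsilon)$, which implies the claim. ∎

### 5.3 Analyticity along geodesics

To use all the commutators, we must recover the principal symbol of an operator of order $j$ from its action on eigenfunctions, losing only a factor exponential in $j$. The next lemma does this for an arbitrary smooth metric. The proof lifts the problem to $\mathcal M\times\mathbb R$, as in [12], and uses an exterior version of the frequency function of Almgren and of Garofalo and Lin [9].

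**Lemma 6.** *There is $K=K(\mathcal M)$ with the following property. Let $j\ge1$, and let $\mathcal D$ be a differential operator of order at most $j$ with real smooth coefficients. Write its part of order $j$, in normal coordinates at $x$, as $p_x(\partial)$. Then*
$$j!\max_{x,\ |v|=1}|p_x(v)|\le K^j\,\Sigma,\qquad\text{where }\ \Sigma=\sum_ke^{-\sqrt{\lambda_k}/2}\|\mathcal Df_k\|_\infty .$$

*Proof.* In this proof, constants $C$ depend only on $\mathcal M$. Fix $x_0$ with $p=p_{x_0}\ne0$. Let $\mathcal N=\mathcal M\times\mathbb R$, $d=m+1\ge3$ and $z_0=(x_0,0)$. Let $\varrho$ be the distance to $z_0$, let $\mathbb B_r=\{\varrho<r\}$, and put $r_0=\frac14\min\{1,\operatorname{inj}\mathcal M\}$.

Let $U$ be $(1+\Delta_{\mathcal N})^{-1}$ applied to the distribution $\phi\mapsto(\mathcal D\phi(\cdot,0))(x_0)$. Away from $z_0$, $U$ is smooth and solves $(1+\Delta_{\mathcal N})U=0$. For $y\neq0$,
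$$U(x,y)=\sum_k\frac{e^{-|y|\sqrt{1+\lambda_k}}}{2\sqrt{1+\lambda_k}}\,\mathcal Df_k(x_0)\,f_k(x).$$
Thus $U$ and $\nabla U$ decay exponentially in $|y|$. Since $\|f_k\|_\infty$ is polynomially bounded in $\lambda_k$,
$$\sup_{y\ge1}|U|\le C\Sigma.\tag{5.5}$$

For $0<r\le r_0$, define
$$I(r)=\int_{\partial\mathbb B_r}U^2,\qquad E(r)=\int_{\mathcal N\setminus\mathbb B_r}\big(|\nabla U|^2+U^2\big)=-\int_{\partial\mathbb B_r}U\,\partial_\varrho U .$$
Put $\ell=j+d-2$, $F(r)=rE(r)/I(r)$ and $G(r)=r^{2\ell+1-d}I(r)$.

*Step 1: the singularity.* The operator $(1+\Delta_{\mathcal N})^{-1}$ is a classical pseudodifferential operator of order $-2$. So in normal coordinates $z$ at $z_0$,
$$U(z)=\pm c_{\mathcal M}\,p(\partial)|z|^{2-d}+O(|z|^{1-\ell}),$$
with $c_{\mathcal M}>0$, and this expansion may be differentiated. The constant in the remainder depends on $\mathcal D$, but we use the expansion only to compute limits.

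Hobson's formula [2, Chapter 5] states that
$$p(\partial)|z|^{2-d}=(-1)^j\prod_{i=0}^{j-1}(d-2+2i)\;|z|^{2-d-2j}\,q(z),$$
where $q$ is the harmonic homogeneous polynomial congruent to $p$ modulo $|z|^2$. The product is at least $j!$.

For a unit vector $v\in\mathbb R^m$, the vector $(v,\sqrt{-1})$ is null, so $p(v)=q(v,\sqrt{-1})$. This number is $2^j$ times a Fourier coefficient of $\phi\mapsto q(v\cos\phi,\sin\phi)$. Hence $|p(v)|\le2^j\max_{S^{d-1}}|q|\le C^j\|q\|_{L^2(S^{d-1})}$.

In particular $U$ does not vanish identically on $\mathcal N\setminus\{z_0\}$. By unique continuation $E>0$, and hence $I>0$. The expansion now gives
$$F(0+)=\ell,\qquad j!\max_{|v|=1}|p(v)|\le C^j\,G(0+)^{1/2}.\tag{5.6}$$

*Step 2: the energy is concentrated near $\partial\mathbb B_r$.* For $0<\alpha\le1$, let
$$w=\min\{\varrho,r_0\}^\alpha,\qquad E_w=\int_{\mathcal N\setminus\mathbb B_r}w\big(|\nabla U|^2+U^2\big).$$
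Fix a smooth cutoff $\chi$ that equals $1$ on $\mathbb B_{r_0}$ and is supported in $\mathbb B_{2r_0}$.

Hardy's inequality states that $\int_r^\infty s^{a-1}\phi^2ds\le4a^{-2}\int_r^\infty s^{a+1}\phi'^2ds$ for $a>0$ and $\phi$ vanishing for large $s$. Apply it to $\chi U$ along rays, with $a=d-2+\alpha\ge1$. This gives
$$\int_{\mathbb B_{r_0}\setminus\mathbb B_r}\varrho^{\alpha-2}U^2\le CE_w,$$
uniformly in $r$ and $\alpha$. Testing the equation against $wU$ outside $\mathbb B_r$, and using the Cauchy–Schwarz inequality, we get
$$E_w=r^\alpha E(r)-\int_{\mathcal N\setminus\mathbb B_r}U\langle\nabla w,\nabla U\rangle\le r^\alpha E(r)+C\alpha E_w .$$
Fix $\alpha=\alpha(\mathcal M)$ so small that $C\alpha\le1/2$. Then $E_w\le2r^\alpha E(r)$.

*Step 3: almost monotonicity.* The vector field $V=\chi\varrho\nabla\varrho$ satisfies $|V|+|\nabla V-\mathrm{Id}|\le Cw$ on $\mathcal N$. Therefore
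$$\begin{aligned}\operatorname{div}\big(|\nabla U|^2V-2(VU)\nabla U\big)&=(\operatorname{div}V)|\nabla U|^2-2\langle\nabla_{\nabla U}V,\nabla U\rangle-2U\,VU\\&\le(d-2)|\nabla U|^2+Cw\big(|\nabla U|^2+U^2\big).\end{aligned}$$
Integrating outside $\mathbb B_r$ and using Step 2, we obtain
$$r\int_{\partial\mathbb B_r}\big(2(\partial_\varrho U)^2-|\nabla U|^2\big)\le(d-2+Cr^\alpha)E .$$
Also $-E'\ge\int_{\partial\mathbb B_r}|\nabla U|^2$ and $E^2\le I\int_{\partial\mathbb B_r}(\partial_\varrho U)^2$. These three inequalities give the first relation below, and differentiating $I$ gives the second:
$$\frac{rE'}E\le d-2-2F+Cr^\alpha,\qquad\Big|\frac{rI'}I-(d-1-2F)\Big|\le Cr^2 .$$
It follows that $rF'/F\le Cr^\alpha$. By (5.6), $F(r)\le\ell+Cjr^\alpha$. Then $rG'/G\ge2\ell-2F-Cr^2\ge-Cjr^\alpha$, and so
$$G(r)\le C^jG(r_0)\qquad(0<r\le r_0).\tag{5.7}$$

*Step 4: propagation of smallness.* Let $Y=\sup_{\partial\mathbb B_{r_0}}|U|$. By (5.7), $I(r)\le C^jY^2$ for $r_0/4\le r\le r_0$. Interior elliptic estimates give $|U|\le C^jY$ on $\partial\mathbb B_{r_0/2}$. The maximum principle extends this bound to $\mathcal N\setminus\mathbb B_{r_0/2}$.

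Consider the connected open set $\mathcal O=\{|y|<3\}\setminus\overline{\mathbb B}_{r_0/2}$. The three-ball inequality [1], iterated along chains of balls, states that every solution of $(1+\Delta_{\mathcal N})U=0$ in $\mathcal O$ satisfies
$$\sup_{\partial\mathbb B_{r_0}}|U|\le C\Big(\sup_{1<y<2}|U|\Big)^{\theta_0}\Big(\sup_{\mathcal O}|U|\Big)^{1-\theta_0}.$$
By compactness, $C$ and $\theta_0\in(0,1)$ can be chosen independently of $x_0$. With (5.5) this gives $Y\le C\Sigma^{\theta_0}(C^jY)^{1-\theta_0}$, and hence $Y\le C^j\Sigma$.

Finally, (5.6) and (5.7) give $j!\max_{|v|=1}|p(v)|\le C^jY\le K^j\Sigma$. ∎

Let $X$ be the geodesic vector field on the unit tangent bundle $S\mathcal M$. Thus $X^jh(x,v)$ is the $j$-th derivative of $h$ along the geodesic with initial data $(x,v)$. Put
$$\mathfrak a(h)=\limsup_{j\to\infty}\big(\|X^jh\|_\infty/j!\big)^{1/j}.$$
Along every geodesic, $h$ extends holomorphically to the strip of half-width $1/\mathfrak a(h)$.

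**Proposition 2.** *There is $K_0=K_0(\mathcal M)$ such that, if $h$ is real, $0<b<a$ and $M_h(a,b)<\infty$, then*
$$\mathfrak a(h)\le K_0\Big(\frac ab-1\Big).$$

*Proof.* Normalize so that $\|h\|_\infty\le1$, and put $\epsilon=a/b-1$. Below, $C_h$ denotes constants independent of $j$ and $k$.

The principal symbol of a commutator is the Poisson bracket of the principal symbols. By induction, $\mathcal D_j$ has order at most $j$, and its symbol in Lemma 6 is $p_x(v)=(-2)^jX^jh(x,v)$.

Lemma 4 gives $\|\mathcal D_jf_k\|_0\le(e\epsilon\lambda_k+C_hj)^j$. We also have $\Delta\mathcal D_jf_k=\mathcal D_{j+1}f_k+\lambda_k\mathcal D_jf_k$. The Sobolev inequality $\|u\|_\infty\le C\|(1+\Delta)^mu\|_0$ therefore yields
$$\|\mathcal D_jf_k\|_\infty\le C_h(j+\lambda_k)^m(e\epsilon\lambda_k+C_hj)^j .$$
For $x\ge0$ we have $x^je^{-\sqrt x/4}\le(8j/e)^{2j}\le64^j(j!)^2$. By Weyl's law, $\sum_k(1+\lambda_k)^me^{-\sqrt{\lambda_k}/4}<\infty$. Hence
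$$\Sigma\le C_h\,j^m\,2^j\big[(64e\epsilon)^j(j!)^2+(C_hj)^j\big].$$
Lemma 6 now gives
$$\frac{\|X^jh\|_\infty}{j!}\le C_h\,j^mK^j\Big[(64e\epsilon)^j+\frac{(C_hj)^j}{(j!)^2}\Big].$$
The $j$-th root of the last fraction tends to zero. So $\mathfrak a(h)\le64eK\epsilon$. ∎

### 5.4 Geometric obstructions

**Lemma 7.** *If the sectional curvature is at most $-\kappa<0$, then every nonconstant smooth $h$ has $\mathfrak a(h)\ge\sqrt{\kappa/6}$.*

*Proof.* We use the following facts from [17, Sections 2–3], which go back to Guillemin–Kazhdan and Pestov. Let $\mathcal V_j$ be the space of smooth functions on $S\mathcal M$ that are spherical harmonics of degree $j$ on each fibre. These spaces are orthogonal in $L^2(S\mathcal M)$. One has $X=X_++X_-$, with $X_\pm:\mathcal V_j\to\mathcal V_{j\pm1}$ and $X_+^*=-X_-$. For $u\in\mathcal V_j$, the Pestov identity reads
$$(2j+m-1)\|X_+u\|^2=(2j+m-3)\|X_-u\|^2+\|\nabla^{\rm h}u\|^2-\langle\mathsf R\nabla^{\rm v}u,\nabla^{\rm v}u\rangle .$$
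Here $\nabla^{\rm h}$ and $\nabla^{\rm v}$ are the horizontal and vertical gradients, $\mathsf R$ is the Jacobi curvature operator, and $\|\nabla^{\rm v}u\|^2=j(j+m-2)\|u\|^2$. In particular, the last two terms together are at least $\kappa j^2\|u\|^2$.

Let $u_j=X_+^jh$. Then $u_1=Xh\ne0$, and the identity shows inductively that $u_j\ne0$ for all $j$. Put $b_j=\|u_{j+1}\|^2/\|u_j\|^2$. From $\|u_j\|^2=-\langle u_{j-1},X_-u_j\rangle$ we get $\|X_-u_j\|^2\ge b_{j-1}\|u_j\|^2$. Thus
$$(2j+m-1)b_j\ge(2j+m-3)b_{j-1}+\kappa j^2\qquad(j\ge1).$$
Summing gives $(2j+m-1)b_j\ge\kappa j^3/3$, so $\liminf_j(\|u_j\|/j!)^{1/j}\ge\sqrt{\kappa/6}$. Finally, $u_j$ is the $\mathcal V_j$-component of $X^jh$, so $\|u_j\|\le\|X^jh\|\lesssim\|X^jh\|_\infty$. ∎

In constant curvature we can say more, using the method of Bernstein and Reznikov [4].

**Lemma 8.** *Let $\mathcal M$ have constant negative curvature, and let $h$ be real, bounded and nonconstant. Then there is $l$ such that $hf_l\notin\mathcal H^+:=\bigcup_{b>0}\mathcal H^b$.*

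*Proof.* Rescaling the metric does not change $\mathcal H^+$, so let the curvature be $-1$. If $h\notin\mathcal H^+$, take $l=1$. Otherwise choose $l$ with $\lambda_l>0$ and $\langle h,f_l\rangle_{\nu_0}\ne0$, and suppose that $hf_l\in\mathcal H^+$.

Let $Z=-iX$, a self-adjoint operator on $L^2(S\mathcal M)$ with the normalized Liouville measure. The mean value property of eigenfunctions on hyperbolic space gives
$$\langle e^{irZ}f_k,f_{k'}\rangle=\delta_{kk'}\varphi_k(r),$$
where $\varphi_k$ is the regular solution of $\varphi''+(m-1)\coth r\,\varphi'+\lambda_k\varphi=0$ with $\varphi(0)=1$. In particular, the cyclic subspaces of the $f_k$ under $Z$ are mutually orthogonal.

The function $\varphi_k$ is holomorphic for $|\operatorname{Im}r|<\pi$. Its hypergeometric series is
$$\psi_k(\theta):=\varphi_k(i\theta)=\sum_{j\ge0}c_{k,j}\sin^{2j}\frac\theta2,\qquad c_{k,j}=\prod_{p=0}^{j-1}\frac{p(p+m-1)+\lambda_k}{(p+1)(p+m/2)},\qquad|\theta|<\pi .$$
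For $j\ge1$ we have $c_{l,j}\ge2\lambda_l/(mj)$. Hence $\psi_l(\theta)\to\infty$ as $\theta\uparrow\pi$. Comparing coefficients, and using $\prod_{p\ge1}(1+\lambda_k/p^2)\le e^{\pi\sqrt{\lambda_k}}$, we also get
$$\psi_k(\theta)\le(1+\lambda_k/\lambda_l)\,e^{\pi\sqrt{\lambda_k}}\,\psi_l(\theta).$$

A characteristic function that is holomorphic in a strip about the real axis is represented there by its Fourier integral [15, Chapter 7]. Apply this to the spectral measure of each $f_k$ under $Z$. For $u\in\mathcal H^+$ and $|\theta|<\pi$ it gives
$$\|e^{\theta Z/2}u\|^2=\sum_k\langle u,f_k\rangle_{\nu_0}^2\,\psi_k(\theta)\le C_u\,\psi_l(\theta).\tag{5.8}$$

Consequently $e^{izZ}(hf_l)$ and $(e^{izZ}h)(e^{izZ}f_l)$ are holomorphic $L^1$-valued functions on $|\operatorname{Im}z|<\pi/2$. They agree for real $z$, where $e^{izZ}$ is composition with the geodesic flow. So they agree on the whole strip. Since the $L^2$ norm dominates the $L^1$ norm,
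$$\|e^{\theta Z/2}(hf_l)\|\ge\big|\langle e^{\theta Z/2}h,e^{\theta Z/2}f_l\rangle\big|=|\langle h,f_l\rangle_{\nu_0}|\,\psi_l(\theta).$$
By (5.8), the left side is $O(\psi_l(\theta)^{1/2})$. Letting $\theta\uparrow\pi$ gives a contradiction. ∎

**Lemma 9.** *There is a dense $G_\delta$ set of metrics on $\mathcal M$, in the $C^\infty$ topology, for which $\mathfrak a(h)=\infty$ for every nonconstant smooth $h$.*

*Proof.* For $J\in\mathbb N$, let $\mathscr F_J$ be the set of metrics that admit a smooth $h$ with
$$\min h=0,\qquad\max h=1,\qquad\|X^jh\|_\infty\le J^jj!\quad(j\ge1).$$
By Baire's theorem, it suffices to show that each $\mathscr F_J$ is closed and has empty interior.

In a chart, $X^jh(x,v)$ equals $\partial_v^jh(x)$ plus terms involving lower derivatives of $h$. By induction and polarization, each partial derivative of $h$ at $x$ is bounded in terms of $J$ and finitely many derivatives of the metric and its inverse *at $x$*. The Arzelà–Ascoli theorem then shows that $\mathscr F_J$ is closed.

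Suppose that $\mathscr F_J$ contains all smooth metrics in a $C^N$-neighbourhood of a metric $\mathsf g$. Fix a finite $\delta$-net $\{x_i\}$, and a function $0\le\chi\in C_c^\infty((0,1))$ with integral $1/2$. For small $\eta>0$, the metric
$$\mathsf g_\eta=\Big(1+\eta^{N+1}\sum_i\chi\big(\operatorname{dist}_{\mathsf g}(\cdot,x_i)/\eta\big)\Big)^2\mathsf g$$
lies in that neighbourhood. Let $h$ be a corresponding function. The $O$-constants below are independent of $\eta$.

Use $\mathsf g$-normal coordinates $z$ at $x_i$. Near the sphere $|z|=\eta$ we have $\mathsf g_\eta=\mathsf g$, so every partial derivative of $h$ is $O(1)$ on this sphere. For a unit vector $v$, put
$$T(s)=\sum_{j\le N+2}\partial_v^jh(-\eta v)\,\frac{s^j}{j!}.$$
We compute $h(\eta v)$ in two ways.

First, Taylor's formula with the remainder integrated along a half-circle in $|z|=\eta$ gives
$$h(\eta v)=T(2\eta)+O(\eta^{N+3}).$$
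Second, the diameter from $-\eta v$ to $\eta v$ is a $\mathsf g_\eta$-geodesic, because the conformal factor is radial. Its length is $2\eta+\eta^{N+2}$. Taylor's formula along this geodesic gives
$$h(\eta v)=T(2\eta+\eta^{N+2})+O(\eta^{N+3}).$$

Subtracting, we find $\partial_vh(-\eta v)=O(\eta)$. The $\mathsf g_\eta$-Hessian of $h$ has norm at most $2J^2$. Hence $|\nabla h(x_i)|=O(\eta)$, and $|\nabla h|\le4J^2\delta+O(\eta)$ everywhere. If $\delta$ and then $\eta$ are small, this contradicts $\max h-\min h=1$. ∎

### 5.5 Proofs of Theorems 2–4

Throughout, $h=1/\rho$ is nonconstant.

*Proof of Theorem 2.* Fix $c>0$, and suppose that no $f^*\in\mathcal H^\beta$ satisfies (5.1) with $b=\beta$. By the uniform boundedness principle,
$$\langle f,e_k\rangle_\nu^2\le C\mu_k^\beta e^{c\sqrt{\lambda_k}}\|f\|_\beta^2\qquad\text{for all }f\in\mathcal H^\beta\text{ and all }k .$$
For small $\delta>0$ it follows that
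$$Q(\beta,\beta-\delta)^2\lesssim\sum_ke^{c\sqrt{\lambda_k}-\delta t\lambda_k}\le e^{c^2/(2\delta t)}\sum_ke^{-\delta t\lambda_k/2}\lesssim\delta^{-m/2}e^{c^2/(2\delta t)} .$$
On the other hand, (5.4) and Lemma 5 give $Q(\beta,\beta-\delta)^2\gtrsim e^{c_2/\delta}$, with $c_2>0$ independent of $c$. If $c^2<2tc_2$, letting $\delta\to0$ gives a contradiction. For such $c$, some $f^*\in\mathcal H^\beta$ satisfies (5.1), and Proposition 1 applies. ∎

*Proof of Theorem 3.* By compactness, the curvature is at most $-\kappa$ for some $\kappa>0$. Choose $0<\vartheta_0<\vartheta<1$ with
$$K_0(1/\vartheta_0-1)<\sqrt{\kappa/6},$$
and put $b=2+\vartheta_0(\beta-2)$. If $Q(\beta,b)$ were finite, (5.4) would give $M_h(a,\vartheta_0a)<\infty$ for some $a>0$. Proposition 2 would then give $\mathfrak a(h)<\sqrt{\kappa/6}$, contradicting Lemma 7.

So some $f^*\in\mathcal H^\beta$ has $|f^*|_b=\infty$. Apply Proposition 1 with $b'=\beta'$. ∎

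*Proof of Theorem 4.* We first find $u\in\mathcal H^\infty$ with $hu\notin\mathcal H^+$. In case (a), Lemma 8 provides $u=f_l$.

In case (b), suppose that no such $u$ exists. Then the closed, convex, symmetric sets $\{u:\|hu\|_{1/i}\le i\}$, $i\in\mathbb N$, cover the Fréchet space $\mathcal H^\infty$. By Baire's theorem, one of them is a neighbourhood of zero. Since $\mathcal H^\infty$ is dense in every $\mathcal H^a$, we get $M_h(a,b)<\infty$ for some $a>b>0$. Proposition 2 gives $\mathfrak a(h)<\infty$, which contradicts Lemma 9.

Now let $f^*=e^{-t\Delta}u\in\mathcal H^\infty$. In case (a) this is an eigenfunction. By (2.1), $|f^*|_{2+b}=\infty$ for every $b\in(0,2]$. Proposition 1 gives the lower rate $n^{-(1-\gamma/b')}$ for every $b'>2$, which is the claim. ∎
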